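# A representer theorem for membership privacy & adversarially robust learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained to resist adversarial examples are often easier targets for membership inference (Song et al., 2019). Hayes (2020) showed that, for one learning rule on Gaussian data, the effect can go in either direction. This leaves open what privacy cost of robustness no algorithm can avoid on a given data distribution.

We answer this question for $\ell_2$ perturbations of high-dimensional data. Take any distribution with min-entropy $h$ at a constant scale. Take any rotation-equivariant learner, or any learner at all if the data are randomly rotated. We give a black-box membership attack, with a prescribed false positive rate, such that the margin of the learned classifier is approximately a 1-Lipschitz function of the input's position relative to *the training points that the attack identifies*. The error is $\tilde O(n\sqrt{(N+1)/h})$ when at most $N$ of the $n$ points are identified. Thus only exposed points supply robust features. From this we derive the exact asymptotic trade-off between robust error and the number of exposed points, for every finite-dimensional task observed in $d$-dimensional isotropic noise. The trade-off does not improve with more data until $n\approx\sqrt d$, where it disappears.

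## 1 Introduction

A robust classifier has to know in which directions the classes lie, and it can only learn these directions from its training points. Consider two noisy clusters with opposite centers in $\mathbb R^d$. A linear classifier can be accurate even if its weight vector is almost pure noise, and this noise can hide the training set. To be robust, the weight vector must be well aligned with the centers. That leaves little room for noise, and the individual points that went into the vector become detectable.

Song et al. (2019) observed such an effect in adversarially trained networks. Hayes (2020) then asked whether robustness must reduce privacy, and what role the training set size plays. He computed the gap between test and training loss for a linear rule on Gaussian data, and found that adversarial training can make it larger or smaller. That calculation concerns one learner, one attack statistic and one distribution. We would like an answer that does not depend on these choices.

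Our answer has the form of a representer theorem. The classical theorem says that a kernel machine sees its input only through inner products with the training points. We show that the *robust* predictions of a classifier see the input only through its norm and its inner products with the *exposed* training points. The classifier need not be linear, smooth or obtained by optimization. The exposed set can be much smaller than the training set, and can be empty.

Our contributions are as follows.

1. We prove this representer theorem for every distribution with enough min-entropy (Theorem 1). An attacker who can compare several candidates obtains a stronger conclusion: the margin is nearly invariant under the rotations that fix the exposed points (Theorem 2).
2. We deduce lower bounds on the number of exposed points for each such distribution. On long-tailed data we obtain a bound that holds for training sets of any size (Corollaries 1 and 2).
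3. We determine the exact trade-off between robust error and exposure, over all learners and attacks, for every finite-dimensional task in isotropic noise (Theorem 3). A private learner shows that the range $n\ll\sqrt d$ is optimal up to logarithms (Proposition 2).

## 2 Background

The closest works are Hayes (2020) and Ghazi et al. (2021). The latter show that $\ell_2$-robust learning of large-margin halfspaces needs $\Omega(d)$ samples under pure differential privacy. Under approximate differential privacy they show that $\Omega(\sqrt d)$ samples are needed if the output must itself be a halfspace. These are worst-case sample size bounds. They do not say which points a robust model reveals, or how much robustness a given amount of leakage permits.

Xu and Chen (2026) analyze how DP-SGD harms the robustness of two-layer networks. Chakrabartty et al. (2026) relate adversarial distance to membership advantage under smoothness and stability assumptions. Torp et al. (2026) give experimental evidence that defenses against model inversion work by moving models towards non-robust features. Our results prove a statement of this kind for membership inference.

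Our attack thresholds a correlation, as do the tracing attacks of Homer et al. (2008), Bun et al. (2014) and Dwork et al. (2015). Attias et al. (2024) and Voitovych et al. (2025) construct convex problems on which every accurate learner exposes many points, and count those points up to constant factors. Feldman (2020) and Brown et al. (2021) show that accuracy can require memorizing examples that are alone in their subpopulation. Smorodinsky et al. (2024) prove membership attacks on max-margin networks, using optimality conditions that express the weights through nearly orthogonal training points. Choquette-Choo et al. (2021) use the distance to the decision boundary as a membership signal. We use the direction to the boundary, at inputs unrelated to the candidate.

We borrow several other ideas. The classical representer theorem is due to Kimeldorf and Wahba (1971). Rotation invariance was used to limit what a learner can do outside the span of its data by Ng (2004), Warmuth and Vishwanathan (2005) and Li et al. (2021). Sudakov minoration has been linked to couplings with a Gaussian by Liu (2023). Our matching learners use sample compression (Littlestone and Warmuth, 1986), random projection for private classification (Nguyen et al., 2020), private PCA (Dwork et al., 2014) and the exponential mechanism (McSherry and Talwar, 2007).

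## 3 Membership inference and robustness

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb B$ for the unit ball of $\mathbb R^d$. The projections onto a subspace $W$ and its orthogonal complement are $P_W$ and $P_W^\perp$. The letter $C$ denotes universal constants.

Let $D$ be a distribution on $\mathbb B\times\{\pm1\}$. The robust error of a classifier $f:\mathbb R^d\to\{\pm1\}$ is
$$\mathrm{Err}_\epsilon(f)=D\big(f(x')\ne y\text{ for some }x'\text{ with }|x'-x|\le\epsilon\big).$$
Its *margin* is
$$g(x)=f(x)\min\{1,\operatorname{dist}(x,\{f\neq f(x)\})\}.$$

The margin of every classifier is 1-Lipschitz. On each predicted class it is a clipped distance function, up to sign. For two points with different predictions, the two distances sum to at most the distance between the points. Where $0<|g|<1$ and the gradient exists, it gives the direction of the smallest adversarial perturbation, up to sign. For $0\le\epsilon\le1$ and any 1-Lipschitz function $\tilde g$,
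$$D(yg(x)<\epsilon)\le \mathrm{Err}_\epsilon(f),\qquad \mathrm{Err}_\epsilon(\operatorname{sign}\tilde g)\le D(y\tilde g(x)\le\epsilon).\tag{1}$$

A *learner* is a measurable randomized map from training sets to 1-Lipschitz functions $\mathbb R^d\to[-1,1]$, which we call models. Through the margin, this covers all classification algorithms.

**Definition 3.1 (Training).** Draw $(x_i,y_i)_{i\le n}$ independently from $D$, and draw an independent uniformly random orthogonal matrix $R$. The learner receives $(Rx_i,y_i)_{i\le n}$ and returns $g'$. We describe the result in the original coordinates, as $g=g'\circ R$.

A learner is *rotation-equivariant* if the law of $g$ given the training set is the same for every fixed $R$. **For such learners the rotation can be dropped, and our results apply to $D$ itself.** Examples include nearest neighbors and kernel machines with radial or dot-product kernels. They also include fully connected networks with Gaussian initialization, trained by SGD, DP-SGD or $\ell_2$ adversarial training. Other learners may know $D$ completely, apart from its orientation.

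**Definition 3.2 (Exposure).** An attack is a randomized rule that is given $D$, $R$, the model and one candidate point, and may flag the candidate. It has *level* $\beta$ if it flags a fresh draw from $D$ with probability at most $\beta$. The *exposed set* $E\subseteq[n]$ consists of the training points it flags. The *$\beta$-exposure* of a learner is the supremum of $\mathbb E|E|$ over attacks of level $\beta$.

Exposure is $n$ times the best true positive rate at false positive rate $\beta$, the measure advocated by Carlini et al. (2022). A learner is $(\alpha,\delta)$-differentially private if replacing one training point changes the probability of any output event from $p$ to at most $e^\alpha p+\delta$. Replacing the candidate in the training set by a fresh copy shows that such a learner has exposure at most
$$n(e^\alpha\beta+\delta).\tag{2}$$

We make one assumption on the data.

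**Definition 3.3 (Spread).** $D$ has *spread* $\kappa$ if, for some $\rho\in(0,1]$, every closed ball of radius $\rho$ contains the input with probability at most $e^{-\kappa^2/\rho^2}$.

Thus min-entropy $h$ at scale $\rho$ gives spread $\rho\sqrt h$. Adding independent noise, uniform on the sphere of radius $\sigma$, to any distribution in $(1-\sigma)\mathbb B$ gives spread $\sigma\sqrt d/4$ (Appendix B). No density, independence or noise model is required in general. We assume throughout that $\kappa\ge5$ and $0<\beta\le1/2$.

Spread allows us to attach a Gaussian fingerprint to each point.

**Proposition 1.** There is a universal $c_0\in(0,1]$ with the following property. If $D$ has spread $\kappa$, then $(x,y)\sim D$ can be coupled with $\gamma\sim\mathcal N(0,I_d)$ so that
$$\Pr(\langle x,\gamma\rangle<c_0\kappa)\le e^{-c_0^2\kappa^2/2}.$$

**The attack.** The parameters are a level $\beta$ and a list of $T$ reference inputs in $\mathbb B$.

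1. Draw $u\sim\mathcal N(0,I_d/d)$, and $K=\lceil\kappa^2\rceil$ independent uniform angles $\varphi_1,\dots,\varphi_K\in(0,\pi/2)$.
2. For each pair $q,q'$ of reference inputs and each $c\in\{j/\kappa:1\le j\le\lceil2\kappa\rceil\}$, form the arc
$$p(\varphi)=\cos^2\!\varphi\;q+\sin^2\!\varphi\;q'+c\sin\varphi\cos\varphi\;u .$$
The $J=T^2\lceil2\kappa\rceil K$ points $p(\varphi_k)$ are the *probes*.
3. Draw the candidate's fingerprint $\gamma$ from its conditional law under Proposition 1.
4. Flag the candidate if $|\langle\gamma,\nabla g(p)\rangle|>\tau:=\sqrt{2\log(2J/\beta)}$ for some probe $p$.

We set $\nabla g=0$ where $g$ is not differentiable. The fingerprint of a fresh candidate is a standard Gaussian, independent of the model and the probes. Since $|\nabla g|\le1$, the attack has level $2Je^{-\tau^2/2}=\beta$ against every model. It uses no knowledge of the learner. We use the same probes for all candidates.

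## 4 Robust models provably depend only on the points they expose

For $E\subseteq[n]$ define
$$W_E=\operatorname{span}\{x_i:i\in E\},\qquad \Phi_E(x)=\big(P_{W_E}x,\ |P^\perp_{W_E}x|\big).$$
The map $\Phi_E$ is 1-Lipschitz. It records exactly the norm of $x$ and its inner products with the points in $E$. Let $X$ be the matrix with columns $x_1,\dots,x_n$, and let $\Lambda=\max\{1,\|X\|\}\le\sqrt n$. The proofs for this section are in Appendix A.

**Theorem 1.** Let $D$ have spread $\kappa$, let $N\ge0$ be an integer, and let $Q$ be any distribution on $\mathbb B$. Run the attack at level $\beta$ on a suitable number $T(n,N,\kappa,\beta)$ of independent draws from $Q$. Put
$$\Delta=\frac{C\Lambda\sqrt n}{\kappa}\sqrt{(N+1)\log(n\kappa)+\log(1/\beta)} .$$
For every learner, with probability at least $1-2\beta$, either $|E|>N$ or there is a 1-Lipschitz function $\psi$ with
$$Q\big(|g(x)-\psi(\Phi_E(x))|\ge\Delta\big)\le1/\kappa.\tag{3}$$

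The choice $N=n$ removes the first alternative. Now let $Q$ be the input distribution of $D$, and let $g$ be the margin of $f$. By (1) and (3), the classifier $f_E=\operatorname{sign}(\psi\circ\Phi_E)$ satisfies
$$\mathrm{Err}_{\epsilon-\Delta}(f_E)\le \mathrm{Err}_\epsilon(f)+1/\kappa\qquad\text{for all }\Delta\le\epsilon\le1 .$$
No constant factor is lost in the radius or in the error. Unexposed points may help the learner to choose $\psi$ and $E$, but they add no robust features.

The idea of the proof is as follows. By symmetry, the gradient at a probe is a combination of the probe and the training points, plus a vector with a uniformly random direction. The fingerprints read off the coefficients of the training points, so the unexposed points contribute little. The random part is nearly orthogonal to the arc. Finally, between any two reference inputs, one of the arcs is nearly a straight line in the coordinates $\Phi_E$, although the attacker does not know which. Integrating the gradient along that arc gives Lipschitz constant one.

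A first consequence is a count of exposed points that applies to each distribution.

**Corollary 1.** Let $D$ have spread $\kappa$ and inputs on the unit sphere. Let $\pi_{\min}$ be the probability of the rarer label, and let $\lambda=\|\mathbb E\,xx^\top\|$. Whenever (3) holds for the input distribution and $\Delta<\epsilon\le1$,
$$\mathrm{Err}_\epsilon(f)\ge\pi_{\min}-\frac{2\lambda|E|}{(\epsilon-\Delta)^2}-\frac1\kappa .$$
In particular, every $(\alpha,\delta)$-differentially private learner satisfies
$$\mathbb E\,\mathrm{Err}_\epsilon(f)\ge\pi_{\min}-n\delta-4/\kappa\qquad\text{if }\ Cn\sqrt{\alpha+\log(n\kappa)}/\kappa\le\epsilon\le1.$$

So beating the constant classifier by a fixed amount, at a radius $\epsilon\ge2\Delta$, exposes $\Omega(\epsilon^2/\lambda)$ points.

In experiments, including those of Hayes (2020), an attack is evaluated on a pool of members and non-members. An attacker who sees the whole pool can use the points already flagged to design new probes. This removes the dependence on $N$ and identifies $\psi$.

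In this setting we may also grant the model some directions for free. Fix a subspace $V$ of dimension at most $n$, which may depend on $D$ but not on the sample. Extend the notation by
$$W_E=V+\operatorname{span}\{x_i:i\in E\},\qquad\Lambda=\max\{1,\|P_V^\perp X\|\}.\tag{4}$$
Let $\bar g_E(x)$ be the average of $g(Ox)$ over the orthogonal maps $O$ that fix $W_E$ pointwise. It is 1-Lipschitz and depends only on $\Phi_E(x)$.

**Theorem 2.** Let $D$ have spread $\kappa$, and let $Q$ be any distribution on $\mathbb B$. Suppose that the attacker receives the training set shuffled with $M\ge1$ fresh points. There is an attack, making $\mathrm{poly}(n,\kappa,\log(1/\beta))$ gradient queries, with the following guarantee for every learner. With probability at least $1-3\beta$, it flags no fresh point, and the flagged set $E$ satisfies
$$Q\Big(|g(x)-\bar g_E(x)|\ge \frac{C\Lambda}{\kappa}\sqrt{n\log(nM\kappa/\beta)}\Big)\le\frac1\kappa .$$

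For example, let $V$ be spanned by the top $m\le n$ eigenvectors of $\mathbb E\,xx^\top$. The remaining eigenvalues are at most $1/m$. The matrix Chernoff bound (Tropp, 2012) then gives $\Lambda^2\le C(n/m+\log(d/\beta))$ with probability $1-\beta$, so the error is $\tilde O(n/(\kappa\sqrt m))$. Thus for $\kappa\le n\ll\kappa^2$, the robust features consist of the norm, the exposed points and $\tilde O(n^2/\kappa^2)$ principal components.

Theorem 1 also applies to small parts of an arbitrarily large training set. Let $D_1,D_2,\dots$ be distributions on the unit sphere, each with spread $\kappa$ and a single label. We call them groups. Let the data distribution be any mixture of the rotated groups $R_jD_j$. Here the $R_j$ are independent uniform orthogonal matrices, known to the attacker.

**Corollary 2.** Suppose that $n_0\ge1$ and $Cn_0\sqrt{\log(n_0\kappa/\beta)}/\kappa\le\epsilon\le1$. There are an attack of level $\beta$ and a default label $y_0(f)$ for which the following holds for every learner, every $n$ and every group $j$. With probability at least $1-3\beta$, if group $j$ has at most $n_0$ training points and its label is not $y_0(f)$, then either

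1. one of its training points is exposed, or
2. the robust accuracy of $f$ on the group, at radius $\epsilon$, is at most $2/\kappa$.

When $\kappa\asymp\sqrt d$, robustness therefore forces leakage from groups with up to nearly $\sqrt d$ members, and not only from singletons. More data does not remove the problem as long as it keeps bringing in new small groups of both labels.

## 5 The exact trade-off on noisy data

Fix $\sigma\in(0,1)$ and any distribution $P$ of $(\theta,y)\in\mathbb R^k\times\{\pm1\}$ with $|\theta|\le1-\sigma$. We observe
$$x=\theta+\sigma\xi\in\mathbb R^d,$$
where $\xi$ is independent and uniform on the unit sphere, and we let $d\to\infty$. The classes may overlap and the decision boundary may have any shape. The proofs for this section are in Appendix B.

For points $t=(t_1,\dots,t_N)$ in the support of $\theta$, define
$$G_t=(\langle t_i,t_j\rangle)_{i,j}+\sigma^2I_N,\qquad a_t(\theta)=G_t^{-1/2}(\langle t_i,\theta\rangle)_{i\le N},$$
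$$\Psi_t(\theta)=\Big(a_t(\theta),\ \sqrt{|\theta|^2+\sigma^2-|a_t(\theta)|^2}\Big).$$
This is the limit of $\Phi_E$ when the exposed points are noisy copies of $t_1,\dots,t_N$. For $N=0$ only the last coordinate remains. Put
$$e_N(\epsilon)=\inf_t\ \inf_{\psi\text{ 1-Lipschitz}}P\big(y\,\psi(\Psi_t(\theta))\le\epsilon\big),\qquad F(\epsilon,b)=\inf_{\mathbb EN\le b}\mathbb E\,e_N(\epsilon).$$
The last infimum is over random integers $N\ge0$.

**Theorem 3.** Fix $\epsilon\in(0,1)$ and $b\ge0$. Let $n$ and $\beta$ depend on $d$, with
$$n\to\infty,\qquad n\beta\to0,\qquad n^2\log(d/\beta)=o(d).$$

1. Every sequence of learners with $\beta$-exposure at most $b+o(1)$ satisfies $\liminf\mathbb E\,\mathrm{Err}_\epsilon(f)\ge F(\epsilon',b)$ for all $0<\epsilon'<\epsilon$.
2. Some sequence of learners with $\beta$-exposure at most $b+o(1)$ satisfies $\limsup\mathbb E\,\mathrm{Err}_\epsilon(f)\le F(\epsilon,b)$.

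Since $F(\cdot,b)$ is monotone, the bounds coincide for all but countably many $\epsilon$. The optimal learner selects a few training points and builds its classifier from them alone. The answer does not depend on $n$, so spreading the leakage thinly over a larger training set gains nothing in this range.

As an example, take $\theta=y\mu$ with $\mu>0$ and balanced labels. This is a bounded version of the Gaussian data studied by Hayes (2020). The two values of $\Psi_t$ lie at distance $2\mu\sqrt{N\mu^2/(N\mu^2+\sigma^2)}$. Hence $e_N(\epsilon)$ is $0$ if this distance exceeds $2\epsilon$, and is $1/2$ otherwise. For $\epsilon<\mu$ we obtain
$$F(\epsilon,b)=\frac12\Big(1-\frac b{N_\epsilon}\Big)_+,\qquad N_\epsilon=1+\Big\lfloor\frac{\sigma^2\epsilon^2}{\mu^2(\mu^2-\epsilon^2)}\Big\rfloor .$$

Finally, we show where the trade-off ends. Let
$$e_\infty(\epsilon)=\inf_{\psi\text{ 1-Lipschitz}} P(y\psi(\theta)\le\epsilon).$$
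No classifier has robust error below $e_\infty(\epsilon')$ for any $\epsilon'<\epsilon$, because $\theta\mapsto g(\theta+\sigma\xi)$ is 1-Lipschitz for each $\xi$.

**Proposition 2.** Fix $\epsilon\ge0$. Let $m\le d$ and $\alpha\le1$ satisfy $m\to\infty$ and $n\alpha/\sqrt{m\log(2/\delta)}\to\infty$. There is an $(\alpha,\delta)$-differentially private learner whose expected robust error at $\ell_2$ radius $\epsilon\sqrt{m/d}$ is at most $e_\infty(\epsilon)+o(1)$. The same bound holds at $\ell_\infty$ radius $\epsilon/\sqrt d$, measured in the learner's coordinates.

Take $\alpha=1$ and $\delta=n^{-2}$, so that the exposure tends to zero by (2). Three choices of $m$ complete the picture.

- With $m=d$, optimal robustness requires no exposure once $n\gg\sqrt{d\log d}$.
- With $m=\lfloor n^2/\log^2n\rfloor\le d$, a radius of order $n/(\sqrt d\log n)$ requires no exposure. The two-cluster example then shows that $\Delta$ in Theorem 1 is optimal up to logarithms for $N=0$.
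- With $m$ growing slowly, optimal standard accuracy requires no exposure, however slowly $n$ grows. The cost in Theorem 3 is therefore due to robustness. The $\ell_\infty$ guarantee also holds here, which agrees with the finding of Hayes (2020) that $\ell_\infty$ robustness need not cost privacy.

## 6 Conclusion

Our attacker is strong in some respects. It knows the data distribution and can query the gradient of the margin exactly. For a general distribution we do not know how to sample fingerprints efficiently, and the attack in Theorem 1 uses a number of probes exponential in $N$. Learners that exploit a preferred basis, such as convolutional networks, are covered only on randomly rotated data. We also do not know whether the factor $\sqrt{N+1}$ in Theorem 1 is necessary.

Within this setting, the trade-off has a simple description. Until the training set is large compared with the square root of the entropy of the data, the robust features of a model come from training points that an attacker can identify. On noisy finite-dimensional tasks, this determines the privacy cost of $\ell_2$ robustness exactly.

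## A Deferred proofs: Robust models provably depend only on the points they expose

We use the following standard facts. For (F1)–(F4) see Vershynin (2018). Fact (F5) is due to Strassen (1965).

- **(F1)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.
- **(F2)** A standard Gaussian $j\times k$ matrix has norm above $\sqrt j+\sqrt k+t$ with probability at most $e^{-t^2/2}$.
- **(F3)** Let $\xi$ be uniform on the unit sphere of $\mathbb R^j$. Its projection on a fixed $k$-dimensional subspace has norm above $C(\sqrt k+t)/\sqrt j$ with probability at most $2e^{-t^2}$. Its inner product with a fixed unit vector is at least $t>0$ with probability at most $e^{-jt^2/2}$.
- **(F4)** (Sudakov) If $A$ is a finite set with pairwise distances at least $\rho$, and $\gamma$ is a standard Gaussian vector, then $\mathbb E\max_{x\in A}\langle x,\gamma\rangle\ge\rho\sqrt{\log|A|}/C$.
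- **(F5)** Let $\nu_1,\nu_2$ be probability measures on Polish spaces, and let $\Omega$ be a closed set of pairs. Suppose that $\nu_1(A)\le\nu_2(\{\gamma:(x,\gamma)\in\Omega\text{ for some }x\in A\})+\zeta$ for all closed $A$. Then some coupling of $\nu_1$ and $\nu_2$ gives $\Omega$ probability at least $1-\zeta$.

**Proof of Proposition 1.** Put $h=\kappa^2/\rho^2\ge\kappa^2$. Let $A\subseteq\mathbb B$ be closed, with probability at least $e^{-h/2}$. The balls of radius $\rho$ around a maximal $\rho$-separated subset of $A$ cover $A$. So this subset has at least $e^{h/2}$ points.

By (F4), $\mathbb E\max_{x\in A}\langle x,\gamma\rangle\ge2c_0\kappa$ for a universal $c_0\in(0,1]$. The maximum is 1-Lipschitz in $\gamma$. By (F1), it is at least $c_0\kappa$ with probability at least $1-\zeta$, where $\zeta=e^{-c_0^2\kappa^2/2}$.

Every other closed set has probability below $e^{-h/2}\le\zeta$. Hence (F5) applies to $\Omega=\{\langle x,\gamma\rangle\ge c_0\kappa\}$. We then draw $y$ from its conditional law given $x$. ∎

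The next lemma explains the choice of arcs.

**Lemma A.1.** Let $W$ be a subspace and let $\Phi(x)=(P_Wx,|P_W^\perp x|)$. Given $q,q'$, put $a=P_W^\perp q$ and $a'=P_W^\perp q'$. Let $e$ be orthogonal to $W$, $q$ and $q'$, with
$$|e|^2=2(|a||a'|-\langle a,a'\rangle).$$
For any vector $\tilde e$ and any $\varphi\in(0,\pi/2)$, let
$$p=\cos^2\!\varphi\,q+\sin^2\!\varphi\,q'+\sin\varphi\cos\varphi\,\tilde e,\qquad v=dp/d\varphi.$$
Then
$$|P_{W+\mathbb Rp}\,v|\le\sin2\varphi\,|\Phi(q)-\Phi(q')|+7|\tilde e-e| .$$

*Proof.* Write $\eta=|\tilde e-e|$. Let $p_*,v_*$ be the point and tangent obtained when $\tilde e=e$. Then
$$v_*=\sin2\varphi\,(q'-q)+\cos2\varphi\,e,\qquad|p-p_*|=\eta\sin\varphi\cos\varphi,\qquad|v-v_*|\le\eta.$$
If $a=a'=0$, then $e=0$ and the claim follows at once. Otherwise, expanding the square and using the value of $|e|$ gives
$$r:=|P_W^\perp p_*|=\cos^2\!\varphi\,|a|+\sin^2\!\varphi\,|a'|>0 .$$
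Let $\nu_*=P_W^\perp p_*/r$. We have $\langle\nu_*,v_*\rangle=dr/d\varphi=\sin2\varphi\,(|a'|-|a|)$ and $P_Wv_*=\sin2\varphi\,P_W(q'-q)$. Therefore
$$\big(|P_Wv_*|^2+\langle\nu_*,v_*\rangle^2\big)^{1/2}=\sin2\varphi\,|\Phi(q)-\Phi(q')|.\tag{5}$$

Let $\nu$ be the unit vector along $P_W^\perp p$, or zero if that vector vanishes. Replacing $\nu_*$ by $\nu$ on the left of (5) gives $|P_{W+\mathbb Rp}\,v_*|$. Moreover, $|\nu-\nu_*|\le2|p-p_*|/r$. Since $|e|\le2\sqrt{|a||a'|}$,
$$\sin\varphi\cos\varphi\,|P_W^\perp v_*|\le2\sin^2\!\varphi\cos^2\!\varphi\,(|a|+|a'|)+2\sin\varphi\cos\varphi\sqrt{|a||a'|}\le2r+r .$$
Thus $|\langle\nu-\nu_*,v_*\rangle|\le6\eta$. Replacing $v_*$ by $v$ costs at most another $\eta$. ∎

Both theorems follow from the next lemma. It uses the notation (4), and Theorem 1 is the case $V=\{0\}$. Let $\gamma_i$ be the fingerprint of the $i$th training point. The triples $(x_i,y_i,\gamma_i)$ are independent of one another, of $R$, and of the learner's coins.

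**Lemma A.2.** For each $E\subseteq[n]$, let $\mathcal Q_E$ be a list of $T$ points in $\mathbb B$. Suppose that it is determined by $(x_i)_{i\in E}$ and by auxiliary randomness that is independent of everything else. Run the attack at level $\beta$ on each list, with the same $u$, angles and fingerprints. Put
$$s=\sqrt{n\log(nT\kappa/\beta)},\qquad\Delta_0=C\Lambda s/\kappa .$$
With probability at least $1-\beta$, the following holds for all $E$ simultaneously. If the attack on $\mathcal Q_E$ flags no training point outside $E$, then
$$|g(q)-g(q')|\le|\Phi_E(q)-\Phi_E(q')|+\Delta_0\qquad\text{for all }q,q'\in\mathcal Q_E.\tag{6}$$

*Proof.* Let $c_1>0$ be a small universal constant, and take the constant in $\Delta_0$ to be at least $2/c_1$. Then (6) is trivial whenever $\Lambda s>c_1\kappa$. In particular we may assume that $1\le s\le c_1\kappa$.

As $\kappa$ is then large, Proposition 1 gives $c_0\kappa/2\le\mathbb E|\langle x,\gamma\rangle|\le\sqrt d$. Hence $1/\sqrt d\le C/\kappa$, and $d/s^2$ is as large a constant as we wish. In particular $2n+1\le d/2$. Note also that $\tau\sqrt n\le Cs$.

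*Step 1: a good event.* Let $\Gamma$ be the matrix with rows $\gamma_i^\top$, and let $\Gamma_{E^c}$ consist of the rows outside $E$. For a probe $p$, let $v$ be the tangent of its arc at $p$, and put
$$w=\nabla g(p),\qquad Z=W_{[n]}+\mathbb Rp,\qquad w^\perp=P_Z^\perp w .$$
Let $L=C_1s$, where $C_1$ is a large universal constant that does not depend on $c_1$. We claim that, with probability at least $1-\beta$, the following hold for every $E$ and for all pairs, arcs and probes of $\mathcal Q_E$.

- (a) $\langle\gamma_i,x_i\rangle\ge c_0\kappa$ for all $i$.
- (b) $\|\Gamma_{E^c}P_{W_E+\mathbb Rp}\|\le L$.
- (c) $|\Gamma w^\perp|\le L$ and $|\langle w^\perp,v\rangle|\le L|v|/\sqrt d$.
- (d) $|u|\le2$, and both $\big||u|-1\big|$ and $|P_{W_E+\mathbb Rq+\mathbb Rq'}u|$ are at most $L/\sqrt d$.
- (e) $\frac\pi{2K}\sum_k\sin2\varphi_k\le1+L/\kappa$, and
$$\Big|g(q')-g(q)-\frac{\pi}{2K}\sum_{k}\langle\nabla g(p(\varphi_k)),p'(\varphi_k)\rangle\Big|\le L/\kappa .$$

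There are at most $2^nJ\le e^{Cs^2}$ cases, and $\beta\ge e^{-s^2}$. So it suffices that each case fails with probability at most $e^{-C_2s^2}$, for a large enough constant $C_2$.

For (a), this is Proposition 1 together with $\kappa\ge s/c_1$. For (b), the standard Gaussian matrix $\Gamma_{E^c}$ is independent of $W_E+\mathbb Rp$, which has dimension at most $2n+1$. So (F2) applies. For (d), use (F1), (F2) and the independence of $u$ from the subspace.

For (c), condition on everything except $R$ and the learner's coins. Let $O$ be an orthogonal map that fixes $Z$ pointwise. Replacing $R$ by $RO$ preserves its law, and changes neither the learner's input nor $Rp$. It therefore changes $w=R^\top\nabla g'(Rp)$ into $O^\top w$. So $w^\perp$ has a rotation-invariant law in $Z^\perp$. Its norm is at most one, and $\dim Z^\perp\ge d/2$.

By (F3), the projection of $w^\perp$ on the span of $P_Z^\perp\gamma_1,\dots,P_Z^\perp\gamma_n,P_Z^\perp v$ has norm at most $Cs/\sqrt d$, with the required probability. By (F2), $\|\Gamma\|\le3\sqrt d$ except with probability $e^{-d/2}$. These two bounds give (c).

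For (e), recall that $c>0$ and that $u$ is independent of $g,q,q'$. Given $g,q,q'$, each point $p(\varphi)$ with $\varphi\in(0,\pi/2)$ thus has a density. By the theorems of Rademacher and Fubini, $g$ is almost surely differentiable at $p(\varphi)$ for almost every $\varphi$. Since $g\circ p$ is Lipschitz,
$$g(q')-g(q)=\int_0^{\pi/2}\langle\nabla g(p(\varphi)),p'(\varphi)\rangle\,d\varphi .$$
When $|u|\le2$ we have $|p'|\le8$. Also $\int_0^{\pi/2}\sin2\varphi\,d\varphi=1$. Hoeffding's inequality for the $K\ge\kappa^2$ independent angles now gives (e).

From here on the argument is deterministic. Assume (a)–(e) and $\Lambda s\le c_1\kappa$, with $c_1$ small enough that $6L\Lambda\le c_0\kappa/2$.

*Step 2: fingerprints read off coefficients.* Let $\tilde X=P_V^\perp X$ and $B=\Gamma\tilde X$. By (a), and by (b) with $E=\emptyset$, each diagonal entry of $B$ is at least $c_0\kappa-L$.

For $A\subseteq[n]$, let $B^A$ keep the entries of $B$ in $A^c\times A$ and set the others to zero. The columns of $\tilde X$ indexed by $A$ lie in $W_A$, so (b) gives $\|B^A\|\le L\Lambda$. Each off-diagonal position lies in $A^c\times A$ for exactly a quarter of the sets $A$. The off-diagonal part of $B$ is therefore four times the average of the $B^A$, and has norm at most $4L\Lambda$.

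Write $\tilde X_{E^c}$ for the columns outside $E$. It follows that, for every $E$ and every $\omega\in\mathbb R^{E^c}$,
$$|\Gamma_{E^c}\tilde X_{E^c}\,\omega|\ge(c_0\kappa-5L\Lambda)|\omega|.\tag{7}$$

*Step 3: unexposed points contribute little to the gradient.* Suppose that no point outside $E$ is flagged on $\mathcal Q_E$, and fix one of its probes. By the definition of $Z$, we can write
$$w=w^\perp+w_E+\tilde X_{E^c}\,\omega,\qquad w_E\in W_E+\mathbb Rp.$$
Since $|w-w^\perp|\le1$, we have $|w_E|\le1+\Lambda|\omega|$. Since no point outside $E$ is flagged, we have $|\Gamma_{E^c}w|\le\tau\sqrt n$. Apply $\Gamma_{E^c}$ to the decomposition and use (7), (b) and (c):
$$(c_0\kappa-5L\Lambda)|\omega|\le\tau\sqrt n+L+L(1+\Lambda|\omega|).$$
Hence $|\omega|\le Cs/\kappa$. Now take the inner product of the decomposition with $v$. Using (c) and $|v|\le8$, we obtain
$$|\langle w,v\rangle|\le|P_{W_E+\mathbb Rp}\,v|+C\Lambda s/\kappa.\tag{8}$$

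*Step 4: integration.* Fix $q,q'\in\mathcal Q_E$, and define $a,a'$ as in Lemma A.1 with $W=W_E$. The number
$$c_*=\sqrt{2(|a||a'|-\langle a,a'\rangle)}$$
lies in $[0,2]$, so one of the arcs has $|c-c_*|\le1/\kappa$.

Let $\hat u$ be the normalized component of $u$ orthogonal to $W_E$, $q$ and $q'$. By (d), $|cu-c_*\hat u|\le Cs/\kappa$. Apply Lemma A.1 with $e=c_*\hat u$ and $\tilde e=cu$. Together with (8), it shows that at each probe of this arc,
$$|\langle\nabla g(p(\varphi_k)),p'(\varphi_k)\rangle|\le\sin2\varphi_k\,|\Phi_E(q)-\Phi_E(q')|+C\Lambda s/\kappa .$$
Sum over $k$, and use (e) and $|\Phi_E(q)-\Phi_E(q')|\le2$. This gives (6). ∎

**Proof of Theorem 1.** Condition on the training set and the model. For each $A\subseteq[n]$ with $|A|\le N$, the map $x\mapsto(\Phi_A(x),g(x))$ sends $\mathbb B$ into a ball of radius $\sqrt2$ and dimension at most $N+2$. Partition this ball into at most $H=(C\kappa)^{N+2}$ cells of diameter at most $1/\kappa$. Take
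$$T=\lceil(n+1)^N\kappa H/\beta\rceil .$$

A cell of $Q$-mass $z$ contains the image of no reference input with probability $(1-z)^T$, and $z(1-z)^T\le1/T$. So the empty cells have expected total mass at most $H/T$. There are at most $(n+1)^N$ sets $A$. By Markov's inequality and a union bound, with probability at least $1-\beta$ the empty cells have mass at most $1/\kappa$ for all these sets at once.

Apply Lemma A.2 with every list equal to the reference list $q_1,\dots,q_T$. With probability at least $1-\beta$, (6) holds for the exposed set $E$. Define the 1-Lipschitz function
$$\psi(z)=\min_j\big(g(q_j)+|z-\Phi_E(q_j)|\big).$$
By (6), $g(q_j)-\Delta_0\le\psi(\Phi_E(q_j))\le g(q_j)$ for all $j$.

If $|E|\le N$, then every $x$ that shares a cell with a reference input satisfies $|g(x)-\psi(\Phi_E(x))|\le\Delta_0+2/\kappa$. This is less than $\Delta$, because
$$\log(nT\kappa/\beta)\le C\big((N+1)\log(n\kappa)+\log(1/\beta)\big).\qquad∎$$

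**Proof of Corollary 1.** Choose a label $y_*$ with $y_*\psi(0,1)\le0$. On the unit sphere,
$$|\Phi_E(x)-(0,1)|^2=2\Big(1-\sqrt{1-|P_{W_E}x|^2}\Big)\le2|P_{W_E}x|^2 .$$
A robustly classified point with label $y_*$ has $y_*g(x)\ge\epsilon$. Unless it lies in the exceptional set of (3), it therefore satisfies $\sqrt2\,|P_{W_E}x|>\epsilon-\Delta$. Since $\mathbb E_x|P_{W_E}x|^2\le\lambda|E|$, Markov's inequality gives the first claim.

For the second claim, take $N=0$ and $\beta=e^{-\alpha}/(n\kappa)$. By (2), $\Pr(E\ne\emptyset)\le1/\kappa+n\delta$. Theorem 1 fails with probability at most $2/\kappa$. Outside these two events, $\mathrm{Err}_\epsilon(f)\ge\pi_{\min}-1/\kappa$. ∎

**Proof of Theorem 2.** Let $T_0=\lceil\kappa^2(n+\log(1/\beta))\rceil$. Draw independent $q_j\sim Q$ and standard Gaussian vectors $\zeta_j$, for $j\le T_0$. For a set $E$ of candidates, put
$$q_j^E=P_{W_E}q_j+|P_{W_E}^\perp q_j|\,\frac{P^\perp_{W_E}\zeta_j}{|P^\perp_{W_E}\zeta_j|},$$
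with $q_j^E=q_j$ if $W_E=\mathbb R^d$. Let $\mathcal Q_E$ list all the $q_j$ and $q_j^E$.

Start with $E=\emptyset$. In each round, run the attack on $\mathcal Q_E$ at level $\beta'=\beta/((n+1)M)$, and add all flagged candidates to $E$. Keep $u$, the angles and the fingerprints fixed across rounds. Stop when nothing is added, or after $n+1$ rounds. The number of gradient queries is as claimed.

First imagine running this procedure on the training points alone. Within $n+1$ rounds it reaches a set $E$ such that no training point outside $E$ is flagged on $\mathcal Q_E$. Its probes are independent of the fresh points and their fingerprints. So, with probability at least $1-(n+1)M\beta'=1-\beta$, none of these probes would flag a fresh point. On this event the real run coincides with the imagined one.

By Lemma A.2, except with probability $\beta'\le\beta$, the final set satisfies
$$|g(q_j)-g(q_j^E)|\le\Delta_0\qquad\text{for all }j,\tag{9}$$
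because $\Phi_E(q_j)=\Phi_E(q_j^E)$. Here $\Delta_0\le C\Lambda\sqrt{n\log(nM\kappa/\beta)}/\kappa$.

Now condition on the training set and the model. For each fixed $E\subseteq[n]$, the pairs $(q_j,q_j^E)$ are independent copies of $(x,Ox)$. Here $x\sim Q$, and $O$ is uniform among the orthogonal maps fixing $W_E$ pointwise. If
$$\Pr_{x,O}\big(|g(x)-g(Ox)|>\Delta_0\big)>\kappa^{-2},$$
then (9) holds for this $E$ with probability at most $e^{-T_0/\kappa^2}\le2^{-n}\beta$. By a union bound, except with probability $\beta$, the displayed probability is at most $\kappa^{-2}$ for every set that satisfies (9).

By Markov's inequality, all $x$ outside a set of $Q$-mass $1/\kappa$ then satisfy $\Pr_O(|g(x)-g(Ox)|>\Delta_0)\le1/\kappa$. For these $x$ we have $|g(x)-\bar g_E(x)|\le\Delta_0+2/\kappa$. ∎

**Proof of Corollary 2.** Let $g_0$ be a median of the margin under the uniform measure on the unit sphere. It does not depend on the choice of coordinates. Let $y_0(f)$ be its sign, with either value if $g_0=0$.

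The attacker draws the candidate's group from its conditional law given the candidate and the rotations. For training points, the imputed groups have the same joint law with the data, the rotations and the model as the true groups. So we may treat them as the true groups.

On group $j$, the attacker uses Theorem 1 with $N=0$, and with $Q$ the equal mixture of $D_j$ and the uniform measure on the sphere. For $N=0$ this attack does not depend on the number of training points. It has level $\beta$.

Fix $j$. Condition on the group assignments, and on the samples and rotations of all other groups. What remains is a learner for group $j$ in the sense of Definition 3.1. If the group has no training points, give this learner one point that it ignores, which is flagged with probability at most $\beta$.

Suppose that the group has at most $n_0$ training points. Then, except with probability $3\beta$, either one of them is exposed or (3) holds with $E=\emptyset$ and $2\Delta\le\epsilon$.

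In the second case, $\psi\circ\Phi_\emptyset$ is a constant on the sphere. The margin is at distance less than $\Delta$ from this constant outside a set of mass $2/\kappa<1/2$, both under $D_j$ and under the uniform measure. So the constant is within $\Delta$ of $g_0$. If the group's label $y$ is not $y_0(f)$, then $yg_0\le0$. Hence $yg(x)<2\Delta\le\epsilon$ outside a set of $D_j$-mass $2/\kappa$, and (1) completes the proof. ∎

## B Deferred proofs: The exact trade-off on noisy data

We first compute the spread. If $|\xi|=1$ and $|\xi-z|\le1/2$, then $\langle\xi,z/|z|\rangle\ge\sqrt3/2$. By (F3), a ball of radius $\sigma/2$ therefore contains $\theta+\sigma\xi$ with probability at most $e^{-3d/8}$, whatever the law of $\theta$. Since $3/32>1/16$, the data have spread $\sigma\sqrt d/4$.

Write $x_i=\theta_i+\sigma\xi_i$. For a tuple $I$ of distinct indices, let $X_I$ be the matrix with columns $(x_i)_{i\in I}$, and put
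$$\hat\Psi_I(x)=\big((X_I^\top X_I)^{-1/2}X_I^\top x,\ |P_{W_I}^\perp x|\big).$$
This is $\Phi_I(x)$ written in an orthonormal basis of $W_I$. It is 1-Lipschitz, and it is unchanged when all the data are rotated together.

**Lemma B.1.** Fix $N_0$ and $\eta>0$, and let $n\le d$. With probability $1-o(1)$ over the training set and a test point $x=\theta+\sigma\xi$, every tuple $I$ of length at most $N_0$ satisfies $|\hat\Psi_I(x)-\Psi_{\theta_I}(\theta)|\le\eta$.

*Proof.* Consider the inner products between two distinct noise vectors, and those between a noise vector and a basis vector of $\mathbb R^k$. By (F3) and a union bound, with probability $1-o(1)$ they are all at most $d^{-1/4}$ in absolute value. Then, uniformly in $I$,
$$X_I^\top X_I=G_{\theta_I}+o(1),\qquad X_I^\top x=(\langle\theta_i,\theta\rangle)_{i\in I}+o(1),\qquad|x|^2=|\theta|^2+\sigma^2+o(1).$$
Both feature maps are obtained from such a triple by the map
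$$(G,z,r)\mapsto\big(G^{-1/2}z,\ (r-z^\top G^{-1}z)_+^{1/2}\big).$$
This map is uniformly continuous on bounded sets on which $G\succeq\sigma^2I/2$. ∎

**Proof of Theorem 3.**

*Proof of (1).* The function $F(\epsilon',\cdot)$ is nonincreasing and 1-Lipschitz. Indeed, suppose that $\mathbb EN\le b+\eta$. Resetting $N$ to zero with probability $\eta/(b+\eta)$ brings its mean down to at most $b$. It changes $N$ with probability at most $\eta$, because $\Pr(N\ge1)\le b+\eta$.

Fix $N_0\ge1$, and run the attack of Theorem 1 with $N=N_0$ and with $Q$ the input distribution. The assumptions give $\Delta\to0$, $\kappa\to\infty$ and $\mathbb E|E|\le b+o(1)$.

Outside an event of probability $o(1)$, whenever $|E|\le N_0$ we have
$$\mathrm{Err}_\epsilon(f)\ge D\big(y\psi(\Phi_E(x))\le\epsilon-\Delta\big)-1/\kappa\ge e_{|E|}(\epsilon')-o(1).$$
The first inequality uses (1) and (3). The second uses Lemma B.1 with $\eta=(\epsilon-\epsilon')/2$, and the fact that $\psi\circ\Phi_E$ is a 1-Lipschitz function of $\hat\Psi_E$.

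Since $\Pr(|E|>N_0)\le\mathbb E|E|/N_0$, we obtain
$$\mathbb E\,\mathrm{Err}_\epsilon(f)\ge\mathbb E\,e_{|E|}(\epsilon')-b/N_0-o(1)\ge F(\epsilon',b)-b/N_0-o(1).$$
Let $d\to\infty$ and then $N_0\to\infty$.

*Proof of (2).* Fix $\eta>0$. Choose a random integer $N$ with $\mathbb EN\le b$ and $\mathbb Ee_N(\epsilon)\le F(\epsilon,b)+\eta$. We may take $N$ bounded, by resetting its large values to zero. For each value of $N$, choose a tuple $t^N$ and a 1-Lipschitz $\psi_N$ such that, for a common $\eta'>0$,
$$P\big(y\psi_N(\Psi_{t^N}(\theta))\le\epsilon+\eta'\big)\le e_N(\epsilon)+\eta .$$

Let $m$ be a large constant. The learner draws $N$. For each tuple $I$ of $N$ distinct indices in $[m]$, it forms $g_I=\psi_N\circ\hat\Psi_I$. It selects the tuple that minimizes the number of points with $yg_I(x)\le\epsilon$ among the next $m$ training points. It outputs $f_I=\operatorname{sign}g_I$.

The entries of $t^N$ lie in the support of $\theta$, and $\Psi_t(\theta)$ is uniformly continuous in $(t,\theta)$. So for large $m$, with probability at least $1-\eta$, some tuple $I$ has
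$$\sup_\theta|\Psi_{\theta_I}(\theta)-\Psi_{t^N}(\theta)|\le\eta'/2.$$
By Lemma B.1, with probability $1-o(1)$ such a tuple satisfies $D(yg_I(x)\le\epsilon)\le e_N(\epsilon)+\eta+o(1)$.

By Hoeffding's inequality, selecting among at most $m^N$ tuples costs at most $C\sqrt{(N+1)\log m/m}\le\eta$ in expectation. By (1), the expected robust error is at most $F(\epsilon,b)+4\eta+o(1)$.

Now consider any attack of level $\beta$. The selected points contribute at most $\mathbb EN\le b$ to the exposure. The last $n-2m$ points are never used, so they contribute at most $n\beta=o(1)$.

It remains to consider the unselected points among the first $2m$. Let $\mathrm{fp}(R,f)$ be the attack's false positive probability given $R$ and the output $f$. By Markov's inequality, it exceeds $\sqrt\beta$ with probability at most $\sqrt\beta$.

Fix $N$, $I$ and an index $i\notin I$. The $i$th training point is independent of $(R,f_I)$. So the probability that $\mathrm{fp}(R,f_I)\le\sqrt\beta$ and that the attack on $f_I$ flags this point is at most $\sqrt\beta$. There are only a constant number of triples $(N,I,i)$ with $i\le2m$. The unselected points therefore contribute $O(\sqrt\beta)=o(1)$.

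Thus the exposure is at most $b+o(1)$. Letting $\eta\to0$ sufficiently slowly with $d$ completes the proof. ∎

**Proof of Proposition 2.** Restricting to the span of the support of $\theta$, we may assume that $\Sigma=\mathbb E\,\theta\theta^\top$ is nonsingular. Let $\Pi$ keep the first $m$ coordinates and multiply them by $\sqrt{d/m}$. The learner maps each input to
$$z=\Pi Rx=U\theta+\xi',\qquad U=\Pi R|_{\mathbb R^k},\qquad\xi'=\sigma\Pi R\xi .$$

For a uniform unit vector $\xi$, the variable $|\Pi\xi|^2$ has mean one and variance at most $2/m$. By polarization, $U^\top U\to I_k$ in probability. The noise $\xi'$ is independent of $(R,\theta,y)$, has mean zero and covariance $\sigma^2I_m/m$, and satisfies $|\xi'|^2\to\sigma^2$ in $L^2$. Hence, in operator norm and in probability,
$$\mathbb E\big[zz^\top\mathbf 1\{|z|\le2\}\mid R\big]=U\Sigma U^\top+o(1).$$

Estimate this matrix by its average over the first half of the training set. The sampling error is $O(n^{-1/2})$ and the sensitivity is $O(1/n)$, both in Frobenius norm. Adding symmetric Gaussian noise makes the estimate $(\alpha,\delta)$-private (Dwork et al., 2014). The noise has operator norm $O(\sqrt{m\log(2/\delta)}/(n\alpha))=o(1)$ with probability $1-o(1)$.

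Let the columns of $\hat U$ be the top $k$ eigenvectors of the result. The $k$ nonzero eigenvalues of $U\Sigma U^\top$ stay bounded away from zero. So the Davis–Kahan theorem gives $\|(I-\hat U\hat U^\top)U\|\to0$ in probability. It follows that $\hat U^\top U$ is within $o(1)$ of an orthogonal matrix. For a fresh point, $\mathbb E|\hat U^\top\xi'|^2=k\sigma^2/m\to0$.

Fix $\eta>0$. Choose a 1-Lipschitz $\psi$ and $\eta'>0$ with $P(y\psi(\theta)\le\epsilon+\eta')\le e_\infty(\epsilon)+\eta$. Let $\mathcal O$ be a finite $\eta'/2$-net of the $k\times k$ orthogonal matrices. With probability $1-o(1)$, some $O\in\mathcal O$ satisfies
$$\Pr\big(y\psi(O^\top\hat U^\top z)\le\epsilon\big)\le e_\infty(\epsilon)+\eta+o(1),$$
where the probability is over a fresh point.

Select $O$ by the $\alpha$-private exponential mechanism, applied to the empirical frequency of this event on the second half of the training set. Since $\mathcal O$ is fixed and $n\alpha\to\infty$, the selection costs $o(1)$. Each training point enters only one of the two mechanisms, so the whole learner is $(\alpha,\delta)$-private.

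The learner outputs $\operatorname{sign}\psi(O^\top\hat U^\top z)$. A perturbation of $\ell_2$ norm at most $\epsilon\sqrt{m/d}$, or of $\ell_\infty$ norm at most $\epsilon/\sqrt d$, moves $z$ by at most $\epsilon$. So it cannot cause an error at a point with $y\psi(O^\top\hat U^\top z)>\epsilon$. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎
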